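\documentclass[twoside,leqno]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PA}{\mathcal{PA}}
\newcommand{\PL}{\mathcal{PL}}

\begin{document}

\title{\Large Q-matrix certificates for surjective piecewise-affine functions in abs-normal form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
Zhang and Khan reduced root-finding for a piecewise-affine function in abs-normal form to a linear complementarity problem, and noted that a root exists if the resulting matrix is a Q-matrix. The outcome of this test depends on the form chosen. We ask which functions have a form that passes it. Surjectivity is necessary. We show that it is sufficient for every finite-to-one function whose surjectivity survives small perturbations, including functions of topological degree zero. The proof adds switching variables that cancel identically, but that create a new root when the constants of the form are disturbed. The same construction shows that recognizing Q-matrices is $\Pi_2^p$-complete, even among $R_0$-matrices that differ from a unit lower triangular matrix by a matrix of rank two. For rank one, the problem is solvable in polynomial time.
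\end{abstract}

\section{Introduction}

Piecewise-affine equation systems arise from local models of nonsmooth functions and from ReLU neural networks. The abs-normal form of Griewank et al.~\cite{GBRS} stores such a system as four matrices and two vectors, and links it to the linear complementarity problem (LCP). Zhang and Khan~\cite{ZK} obtained an LCP under different hypotheses, with a matrix $\check S$ that is built from the four matrices alone. They deduced that a root exists whenever $\check S$ is a Q-matrix, and remarked that this conclusion holds whatever the two vectors are.

One function has many abs-normal forms, which suggests a converse question: \emph{which functions have some form whose $\check S$ is a Q-matrix?} Such a function is surjective, but the test asks for much more. The program that evaluates the function must remain surjective when an arbitrary constant is added to the argument of every absolute value in it. Any part of the program that is meant to repair such changes is exposed to them as well.

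If the function's behavior at infinity has nonzero degree, then every form remains surjective, by the classical degree argument for LCPs~\cite{HoweStone,CPS}; see~\cite{Radons} for absolute value equations. This argument says nothing in degree zero. Q-matrices are known to be delicate objects, chiefly through particular examples~\cite{KellyWatson,Morris}, and we know of no earlier result that realizes a general class of degree-zero functions by Q-matrices. Theorem~\ref{thm:main} below does so for all finite-to-one functions that are \emph{stably} surjective. Thus, for finite-to-one functions, the question is answered everywhere except on the boundary between surjective and nonsurjective functions. We do not settle that boundary case.

The construction also determines the complexity of the test. Finite procedures for recognizing Q-matrices are known~\cite{AganagicCottle,NaimanStone,DeLoeraMorris}, and recognizing P-matrices is co-NP-complete~\cite{Coxson}. To our knowledge, the corresponding classification for Q-matrices has been missing. Theorem~\ref{thm:hard} shows that this problem is $\Pi_2^p$-complete. The complexity of surjectivity for a given ReLU network is studied in~\cite{FGS,Surj}. There the biases are fixed, whereas the Q-property quantifies over all of them, and our construction is what connects the two problems.

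Section~\ref{sec:prelim} collects definitions and introduces a running example. Section~\ref{sec:exist} constructs forms that pass the test, and Section~\ref{sec:hard} applies this construction to Q-matrix recognition. Section~\ref{sec:boundary} gives an example from the boundary case.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Piecewise-affine ($\PA$) functions are continuous and have finitely many pieces. They are piecewise linear ($\PL$) if they are also positively homogeneous. We write $a_+:=\max(0,a)$, and $e_1,e_2$ for the first two coordinate vectors. A square matrix $S$ is a \emph{Q-matrix} if the LCP $0\le w\perp q+Sw\ge0$ has a solution for every $q$. It is an \emph{$R_0$-matrix} if $w=0$ is the only solution for $q=0$.

The letter $M$ denotes a large constant that may change between uses. It is usually supplied by the following consequence of compactness of the unit sphere.
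\begin{itemize}
\item[(M)] Let $g$ and $d\ge0$ be $\PL$ functions on a closed cone. If $g>0$ at every nonzero point where $d=0$, then $g+Md>0$ at every nonzero point, for all large $M$.
\end{itemize}

\subsection{Abs-normal forms}

Every $\PA$ function $f:\R^n\to\R^n$ has an abs-normal form~\cite{GBRS}:
\begin{equation}
\label{eq:ANF}
z=c+Zx+L|z|,\qquad f(x)=b+Jx+Y|z|,
\end{equation}
with $z\in\R^s$ and $L$ strictly lower triangular. Let $f_{b,c}$ denote the function given by the same four matrices and arbitrary vectors $b,c$. The \emph{horizon function} $f^\infty:=f_{0,0}$ depends only on $f$, and each difference $f_{b,c}-f^\infty$ is bounded. Following~\cite{ZK}, set
\begin{align*}
\tilde L&:=(I-L)^{-1}(I+L), & \tilde Z&:=(I-L)^{-1}Z, & \tilde c&:=(I-L)^{-1}c,\\
\tilde Y&:=Y(I+\tilde L), & \tilde J&:=J+Y\tilde Z, & \tilde b&:=b+Y\tilde c.
\end{align*}
When $\tilde J$ is nonsingular, also set $\check S:=\tilde L-\tilde Z\tilde J^{-1}\tilde Y$ and $\check c:=\tilde c-\tilde Z\tilde J^{-1}\tilde b$.

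\begin{proposition}[from \cite{ZK}]
\label{prop:ZK}
If $\tilde J$ is nonsingular, then $f(x)=0$ if and only if $\tilde Jx=-\tilde b-\tilde Yw$ for some solution $w$ of $0\le w\perp\check c+\check Sw\ge0$. In this case $w=(-z)_+$.
\end{proposition}

\begin{definition}
The form \eqref{eq:ANF} is a \emph{Q-form} if $\tilde J$ is nonsingular and $\check S$ is a Q-matrix.
\end{definition}

\begin{lemma}
\label{lem:Q}
\begin{enumerate}
\item[(a)] Suppose $\tilde J$ is nonsingular. Then $\check S$ is a Q-matrix if and only if every $f_{b,c}$ is surjective. If $f^\infty$ has no nonzero root, then $\check S$ is an $R_0$-matrix.
\item[(b)] If every $f_{b,c}$ is surjective, then negating some components of $z$ turns \eqref{eq:ANF} into a Q-form of $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Proposition~\ref{prop:ZK}, since $(b,c)\mapsto\check c$ is linear and onto. For (b), let $\Sigma$ be a diagonal matrix of signs. Replacing $(c,Z,L)$ by $(\Sigma c,\Sigma Z,\Sigma L)$ leaves the family $\{f_{b,c}\}$ unchanged. It replaces $\tilde J$ by $J+Y(I-\Sigma L)^{-1}\Sigma Z$, which is the linear part of $f$ on the set where $|z|=\Sigma z$. As $f$ is surjective, one of these matrices is nonsingular.
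\end{proof}

\subsection{Stable surjectivity}

\begin{definition}
A function $f:\R^n\to\R^n$ is \emph{stably surjective} if, for some $\epsilon>0$, every continuous $g$ with $\|g(x)-f(x)\|\le\epsilon(1+\|x\|)$ for all $x$ is surjective.
\end{definition}

This is a global version of the notion of a stable value in dimension theory~\cite{HW}. We will study behavior at infinity through the $\PL$ function
\[
H(x,t):=|t|\,f(x/|t|)\quad(t\ne0),\qquad H(x,0):=f^\infty(x).
\]
A \emph{sheet of $f$ over $y\neq0$} is a point $\bar x$ with $f^\infty(\bar x)=y$ such that $H(x,t)=Ax+|t|a$ near $(\bar x,0)$, for a vector $a$ and a nonsingular matrix $A$.

\begin{example}
\label{ex:run}
Let $w^0:=(-1,0)$, $w^j:=(j-4,1)$ for $1\le j\le7$, and $w^8:=(1,0)$. These vectors divide the upper half-plane into eight sectors. Let $\iota$ be linear on each sector, and send $w^j$ to the rotation of $(1,1)$ by $j$ right angles. Then $\iota$ winds twice around the origin. Moreover $\|\iota(w)\|_\infty\ge w_2$, with equality on the six inner sectors. Hence
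\[
f_0(x):=\iota(x_1,|x_2|+1)
\]
misses the open square $(-1,1)^2$.

Choose an inner sector that is mapped onto the quarter-plane around $-e_2$. On the corresponding region with $x_2<0$, we have $f_0=(u,v-6)$ for affine coordinates $(u,v)$ on $\R^2$. This region contains the box $\{|u|\le3,\ |v|\le2\}$. Given a $\PA$ function $h(u,v)$ with values in $[0,1]$ that vanishes outside the box, define
\[
f_h:=f_0+10\,h\,e_2.
\]
All these functions have the horizon function $\iota(x_1,|x_2|)$, which has no nonzero root and has degree zero. They have the same four sheets over $e_1$, and the same four over $-e_1$. We record two facts.
\begin{enumerate}
\item[(i)] If $h(\bar u,\cdot)\equiv0$ for some $\bar u\in(-1,1)$, then $f_h$ misses $(\bar u,0)$.
\item[(ii)] If for each $u\in[-2,2]$ there is $v\in[-1,1]$ with $h(u,v)=1$, then $f_h$ is stably surjective.
\end{enumerate}
Fact (i) is immediate. For (ii), first let $\|y\|_\infty\le2$, and choose $\bar v\in[-1,1]$ with $h(y_1,\bar v)=1$. On a thin rectangle $[y_1-\theta,y_1+\theta]\times[-2,\bar v]$, each component of $f_h-y$ has strictly opposite signs on one pair of opposite sides. These signs survive small changes of $f_h$ and $y$. The Poincar\'e--Miranda theorem and compactness then give one $\epsilon$ for all such $y$.

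Next, each point with $\|y\|_\infty=1$ has a preimage in $(-3,3)\times\{1\}$ near which $\iota$ is a homeomorphism. By degree theory and compactness, every continuous function close enough to $\iota$ on $[-6,6]\times[\frac12,2]$ attains all these points. Scaling this rectangle by $\|y\|_\infty\ge2$ keeps it in $\{w_2\ge1\}$. That set corresponds to $x_2\ge0$, where $f_h=f_0$, so all remaining $y$ are attained as well.

For instance, $h=(\min(1,3-|u|,2-|v|))_+$ gives a finite-to-one, stably surjective function. The form read off from this formula is not a Q-form, since subtracting $1$ inside $(\cdot)_+$ produces $f_0$.
\end{example}

\subsection{Circuits}

It will be convenient to build forms from positive parts. A \emph{circuit} has inputs $\xi=(x,t)\in\R^{n+1}$ and an ordered list of \emph{gates} $r_1,\dots,r_s$. A \emph{signal} is a formal linear combination of inputs and gates. Each gate has an \emph{argument} $z_j$, which is a signal involving only inputs and earlier gates. Given a \emph{bias} $\beta\in\R^s$, the gates are evaluated as $r_j=(z_j+\beta_j)_+$.

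The value $g(\xi;\beta)$ of a signal $g$ is $\PL$ in $(\xi,\beta)$, and we write $g(\xi):=g(\xi;0)$. A maximum or minimum of two signals costs one gate, whose argument is their difference. A circuit for $H$ is obtained by multiplying $b$ and $c$ in \eqref{eq:ANF} by $|t|$.

Conversely, let $\Phi$ be a vector of $n$ signals. Fixing $t=1$ and substituting $a_+=\frac12(a+|a|)$ gives an abs-normal form of $\Phi(\cdot,1)$. Its functions $f_{b,c}$ are exactly the functions $\Phi(\cdot,1;\beta)+\text{constant}$.

A gate is \emph{active} at $\xi$ if $z_j(\xi)>0$, and \emph{inactive} if $z_j(\xi)<0$. The point $\xi$ is \emph{regular} if no argument vanishes there. In that case every signal is linear near $(\xi,0)$. Its derivative in a given bias direction $\beta$ is its \emph{error} $\dot g(\xi)$. Inputs have no error, and
\begin{equation}
\label{eq:error}
\dot r_j=\beta_j+\dot z_j\ \text{ if $r_j$ is active},\qquad \dot r_j=0\ \text{ if $r_j$ is inactive}.
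\end{equation}
Finally, let $W$ be the matrix of the coefficients of the inputs in the arguments. Biases in the range of $W$ merely translate the input:
\begin{equation}
\label{eq:translate}
r_j(\xi;\beta+W\tau)=r_j(\xi+\tau;\beta).
\end{equation}

\section{Existence of Q-forms}
\label{sec:exist}

This section proves the following result.

\begin{theorem}
\label{thm:main}
Every finite-to-one, stably surjective $\PA$ function $f:\R^n\to\R^n$ has a Q-form.
\end{theorem}

The idea is as follows. A bias of norm one can only uncover targets $y$ of bounded norm. We add to $f$ a large multiple $K\Psi$ of a signal that vanishes identically when the bias is zero. Under a bias, $\Psi$ acts only near the origin and near a few sheets that are not needed for surjectivity. We arrange that every bias other than a translation pulls one of those sheets back across the origin, by a distance of order $K$. That sheet then covers all the bounded targets.

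\subsection{Spare sheets}

If $f$ is finite-to-one, then its affine pieces are nonsingular, so $f^\infty$ has no nonzero root and has a Brouwer degree.

\begin{lemma}
\label{lem:four}
Suppose $f$ is finite-to-one and stably surjective, and $f^\infty$ has degree zero. Then $n\ge2$, and $f$ has at least four sheets over each point of some nonempty open set.
\end{lemma}
\begin{proof}
For $n=1$, degree zero would make $f$ bounded on one side, so $n\ge2$. Choose a hyperplane arrangement on whose regions $f$ is affine, and translate its hyperplanes to the origin. Then $f^\infty$ is linear and nonsingular on each closed chamber, and each point of an open chamber is a sheet.

Since the degree is zero, two adjacent chambers have determinants of opposite sign. Let $\Pi$ be the hyperplane spanned by the image of their common facet, and choose a generic point $y$ of that image. Each preimage of $y$ under $f^\infty$ lies in an open chamber, or in the relative interior of a facet whose image spans $\Pi$. So, near each preimage, $f^\infty$ is either a homeomorphism or a fold onto one side of $\Pi$.

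Suppose that all preimages are folds. Near each one, add to $f^\infty$ a small bump that is normal to $\Pi$ and points into the side that the fold covers. This gives a compactly supported $p$ with $\|p(x)\|\le\epsilon\|x\|$ such that $f^\infty+p$ misses $y$. Being proper, it misses a neighborhood of $y$. Since $f-f^\infty$ is bounded, the function $x\mapsto f(x)+Rp(x/R)$ misses $Ry$ for large $R$. This contradicts stable surjectivity.

Thus $y$ has a preimage of each kind, and an open set of generic points on one side of $\Pi$ have at least three preimages. Their number is even because the degree is zero.
\end{proof}

The main construction uses the following normalized situation.

\begin{assumption}
\label{ass:sheets}
We have $n\ge2$, and the $\PA$ function $f$ has distinct sheets $x_{0\pm},x_{1\pm},x_{2\pm},x_{3\pm}$ over $\pm e_1$.
\end{assumption}

The sheets $x_{0\pm}$ are kept in reserve. The other six are indexed by $\mathcal I:=\{1,2,3\}\times\{+,-\}$. For $\alpha\in\mathcal I$, put $\rho_\alpha:=(x_\alpha,0)$, and let $H_\alpha(x,t)=A_\alpha x+ta_\alpha$ be the linear function that equals $H$ near $\rho_\alpha$ when $t\ge0$. The next lemma shows that these six sheets may be sacrificed.

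\begin{lemma}
\label{lem:cover}
Under Assumption~\ref{ass:sheets}, there is a closed cone $N$ containing each $\rho_\alpha$ in its interior, and depending only on $H$ near the eight sheets, with the following property. If $f$ is stably surjective, then there is $\Gamma>0$ such that, for all $\delta>0$ and $t\in\R$, every continuous $g:\R^n\to\R^n$ with
\[
\|g(x)-H(x,t)\|\le\delta\quad\text{whenever }(x,t)\notin N\text{ and }\|(x,t)\|\ge\delta
\]
attains each $y$ with $\|y\|+|t|\ge\Gamma\delta$.
\end{lemma}
\begin{proof}
The function $(x,t)\mapsto(H(x,t),t)$ is a homeomorphism near $(x_{0\pm},0)$, and it sends this point and each $\rho_{i\pm}$ to $(\pm e_1,0)$. So, by homogeneity, we may choose $N$ and $\gamma>0$ small enough for the following to hold. If $0\ne\xi=(x,t)\in N$ and $\|y-H(\xi)\|\le\gamma\|\xi\|$, then there is a closed ball $B\subset\R^n$ of radius $\gamma\|\xi\|$ such that:
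\begin{itemize}
\item $H(\cdot,t)$ is affine on $B$ with the matrix $A_{0\pm}$ of a reserve sheet, and equals $y$ at the center of $B$;
\item $B\times\{t\}$ avoids $N$, and its points have norm at least $\gamma\|\xi\|$.
\end{itemize}

By scaling, take $\delta=1$. Obtain $g'$ from $g$ by projecting $g-H(\cdot,t)$ onto the unit ball. We claim that $g'$ attains $y$ if $\Gamma$ is large. For each $T>0$, the function $H(\cdot,T)$ remains surjective under perturbations bounded by $\epsilon(T+\|x\|)$. If $|t|\ge1/\epsilon$, this proves the claim with $T=|t|$. Otherwise take $T=1/\epsilon$, so that $g'-H(\cdot,T)$ is bounded by a constant depending only on $f$. Truncating this difference to norm $\epsilon(T+\|x\|)$ gives a surjection that agrees with $g'$ outside a fixed ball. The image of that ball is uniformly bounded, so $g'$ attains all $y$ of large norm.

Let $g'(x)=y$ and $\xi=(x,t)$. Then $\|H(\xi)-y\|\le1$, so $\|\xi\|$ is large when $\Gamma$ is. If $\xi\notin N$, then $g(x)=g'(x)=y$. If $\xi\in N$, then $x'\mapsto x'-A_{0\pm}^{-1}(g(x')-y)$ maps $B$ into itself, and Brouwer's theorem gives a solution of $g(x')=y$.
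\end{proof}

\subsection{A base circuit}

We first evaluate $f$ by gates that all distinguish $\rho_{1+}$ from $\rho_{1-}$. This will let us detect their biases by comparing those two sheets.

\begin{lemma}
\label{lem:base}
Under Assumption~\ref{ass:sheets}, there are a circuit $\mathcal B$ and polyhedral cones $U_\alpha\subset N$, meeting pairwise only at $0$ and with $\rho_\alpha\in\operatorname{int}U_\alpha$, such that:
\begin{enumerate}
\item[(a)] each $\rho_\alpha$ is regular, and each gate is active at exactly one of $\rho_{1+}$ and $\rho_{1-}$;
\item[(b)] a vector $F$ of signals equals $H$ when $t\ge0$, equals $H$ outside $N$, and equals $H_\alpha$ on $U_\alpha$;
\item[(c)] for any linear forms $\ell_\alpha$, some signal equals $\ell_\alpha$ on $U_\alpha$ for every $\alpha$;
\item[(d)] some signal $d\ge0$ has zero set $\bigcup_\alpha U_\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
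Choose polyhedral cones $U^0_\alpha\subset U_\alpha\subset V_\alpha\subset N$ with $\rho_\alpha\in\operatorname{int}U^0_\alpha$, where each of the first two lies, apart from $0$, in the interior of the next. Take the $V_\alpha$ to meet pairwise only at $0$, with $H=H_\alpha$ on $V_\alpha\cap\{t\ge0\}$. Define $U^0_\alpha$ and $U_\alpha$ by inequalities $\ell\le0$ whose forms vanish at none of the six points. Summing the gates $\ell_+$ gives signals $d^0_\alpha,d_\alpha\ge0$ with zero sets $U^0_\alpha,U_\alpha$. For (d), take the minimum of positive multiples of the $d_\alpha$, chosen to avoid ties at the six points.

Choose linear forms $\mu_\alpha$ with $\mu_\alpha(\rho_\alpha)>0$, and put $\chi:=\sum_\alpha(\mu_\alpha-Md^0_\alpha)_+$. By (M), we may assume that the $\alpha$th argument is negative outside $U_\alpha$. So $\chi$ is positive at the six points and vanishes outside $\bigcup U_\alpha$.

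Now let $g$ be a signal of any circuit, and let linear forms $\ell_\alpha$ be given. Add multiples of $\chi$ to the arguments of that circuit, in order, so that each is positive at the six points. Add a multiple of $\chi$ to $g$ so that $g(\rho_\alpha)>\ell_\alpha(\rho_\alpha)$ for each $\alpha$. These steps do not change $g$ outside $\bigcup U_\alpha$. Then, for each $\alpha$ in turn, replace $g$ by
\[
\min\bigl(\max(g,\ \ell_\alpha-Md_\alpha),\ \ell_\alpha+Md_\alpha\bigr),
\]
with $M$ so large that $g$ lies strictly between the two bounds outside $V_\alpha$. The six points remain regular. The result equals $\ell_\alpha$ on $U_\alpha$. It retains the original value of $g$ outside $\bigcup V_\alpha$, and wherever that value was $\ell_\alpha$ in $V_\alpha$. Applying this procedure to the components of $H$ gives (b). Applying it to $g=0$, for a basis of the tuples $(\ell_\alpha)$, gives (c).

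It remains to replace each gate $z_+$ whose argument has the same sign at $\rho_{1+}$ and $\rho_{1-}$. Since $z_+=z+(-z)_+$, we may assume that this sign is negative. Choose a linear form $\pi$ with $\pi(\rho_{1+})>0>\pi(\rho_{1-})$ and with $|\pi|>|z|$ at all six points. Then
\[
z_+=\min\bigl((\max(z,\pi))_+,\ (\max(z,-\pi))_+\bigr).
\]
The right-hand side has five gates, with arguments $z-\pi$, $\max(z,\pi)$, $z+\pi$, $\max(z,-\pi)$, and the difference of the two positive parts. None vanishes at the six points. Their signs are $(-,+,+,-,+)$ at $\rho_{1+}$, and the opposite at $\rho_{1-}$.
\end{proof}

\subsection{A zero signal that responds to every bias}

\begin{proposition}
\label{prop:psi}
Under Assumption~\ref{ass:sheets}, the circuit $\mathcal B$ extends to a circuit with a vector $\Psi$ of $n$ signals such that, for some $C>0$:
\begin{enumerate}
\item[(a)] $\Psi(\xi)=0$ for all $\xi$;
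\item[(b)] $\Psi(\xi;\beta)=0$ whenever $\xi\notin N$ and $\|\xi\|\ge C\|\beta\|$;
\item[(c)] for each bias $\beta$ of the extended circuit that is not in the range of $W$, there is a regular point $\xi^*=(x^*,0)$ at which $\partial F/\partial x$ is nonsingular and $\dot\Psi(\xi^*)=-F(\xi^*)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We add two symmetric families of gates. Each family has \emph{selectors}, whose biases are detected by the other family, and \emph{windows}, which do the detecting and also detect their own biases.

\emph{Step 1: zones.} For $\alpha=(i,\pm)$, use the linear coordinates $\eta:=(\pm H_\alpha(x,t),t)$ on $U_\alpha$, in which $\rho_\alpha=e_1$. Put
\[
\lambda:=\eta_1,\qquad \nu_1:=\eta_2/\gamma,\qquad \nu_j:=(\eta_2+\eta_{j+1})/\gamma\quad(2\le j\le n).
\]
These forms are a basis. Choose $\gamma>0$ so small that, for each $\alpha$, the nonzero points of the cone $\{|\nu_j|\le2\lambda\text{ for all }j\}$ lie in $\operatorname{int}U_\alpha$ and are regular for $\mathcal B$. Inside this cone, define the \emph{zones}
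\[
X_\alpha:=\{|\nu_j|\le\lambda/4\text{ for all }j\},\qquad X'_\alpha:=\{|\lambda-\nu_j|\le\lambda/4\text{ for all }j\}.
\]
Statements about signs on a zone will ignore the origin. We describe the first family, which works on the $X_\alpha$. The second works on the $X'_\alpha$, and is obtained by replacing each $\nu_j$ with $\lambda-\nu_j$.

\emph{Step 2: selectors.} Let $\ell$ be any of the forms
\[
\lambda,\qquad\lambda+\nu_j,\qquad\pm\nu_j,\qquad\pm\nu_j-\lambda/4.
\]
None of these vanishes on $X'_\alpha$. For each $\alpha$ and $\ell$, add a gate $G_{\alpha,\ell}:=(g+Md)_+$. Here $g$ is a signal of $\mathcal B$ that equals $\ell$ on $U_\alpha$, and equals $-\lambda$ or $2\nu_1-\lambda$ on each other $U_{\alpha'}$. Both options are negative on $X_{\alpha'}$, and they have opposite signs on $X'_{\alpha'}$. We choose between them so that the following hold.
\begin{itemize}
\item $G_{\alpha,\ell}$ equals $\ell_+$ on $X_\alpha$, and is inactive on the other five zones of its family.
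\item Its argument has constant nonzero sign on each zone of the second family, and it is active on exactly one of $X'_{1+}$ and $X'_{1-}$.
\end{itemize}
For $\mathcal J\subset\mathcal I$, define
\[
D_{\mathcal J}:=\sum_{\alpha\in\mathcal I}\ \sum_{j,\pm}G_{\alpha,\pm\nu_j-\lambda/4}+\sum_{\alpha\notin\mathcal J}G_{\alpha,\lambda}.
\]
At each point of $U_\alpha\setminus X_\alpha$, some gate in the first sum is active. By (M), the same holds outside $\bigcup U_\alpha$ if the selectors' constant $M$ is large. So the zero set of $D_{\mathcal J}$ is $\bigcup_{\alpha\in\mathcal J}X_\alpha$. In the interiors of these zones, all gates of $D_{\mathcal J}$ are inactive.

\emph{Step 3: windows.} Let $\mathcal S$ be the vector space of signals of the circuit consisting of $\mathcal B$ and the selectors of the \emph{second} family. These signals are linear on each $X_\alpha$. Let $\sigma^0_1,\dots,\sigma^0_m$, with $m\ge1$, span the subspace of those that vanish on $X_{1+}\cup X_{1-}$. Subtract from $\sigma^0_k$ a combination of the gates $G_{\alpha,\lambda}$ and $G_{\alpha,\lambda+\nu_j}$, for the four other indices $\alpha$, to obtain a signal $\sigma_k$ that vanishes on all six $X_\alpha$.

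Every gate on which $\sigma_k$ depends has constant sign on $X_\alpha$. So $\sigma_k$ has a single error $\dot\sigma_k^\alpha$ throughout $X_\alpha$. On $X_{1\pm}$ this is also the error of $\sigma^0_k$, because the subtracted gates are inactive there.

Let $\theta_k:=4^{-k-1}$. For $1\le k\le m$ and $\kappa\in\{1,-1\}$, define
\[
\omega^\alpha_{k,\kappa}:=2\theta_k\,G_{\alpha,\lambda}-\sum_{j=1}^n\bigl(G_{\alpha,\kappa\nu_j}+3\,G_{\alpha,-\kappa\nu_j}\bigr).
\]
This signal is negative on the boundary of $X_\alpha$, and zero on the other five zones of its family. Put $\mathcal J_1:=\{1,3\}\times\{+,-\}$ and $\mathcal J_2:=\{2,3\}\times\{+,-\}$. The \emph{window} $(k,\kappa)$ consists of the three gates
\begin{align*}
P_l&:=\Bigl(\sum_{\alpha\in\mathcal J_l}\omega^\alpha_{k,\kappa}-MD_{\mathcal J_l}\Bigr)_+\qquad(l=1,2),\\
P_3&:=\Bigl(\sum_{\alpha\in\mathcal J_1}\omega^\alpha_{k,\kappa}+\sum_{\alpha\in\mathcal J_2}\omega^\alpha_{k,\kappa}+\kappa\sigma_k-MD_{\mathcal I}\Bigr)_+.
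\end{align*}
By (M), we may assume that each argument is negative at all nonzero points outside the interiors of its zones, which are indexed by $\mathcal J_1$, $\mathcal J_2$ and $\mathcal I$, respectively. On $X_{i\pm}$, the triple $(P_1,P_2,P_3)$ equals $(\omega^{i\pm}_{k,\kappa})_+$ times
\[
(1,0,1)\ \text{ if }i=1,\qquad(0,1,1)\ \text{ if }i=2,\qquad(1,1,2)\ \text{ if }i=3.
\]
Hence the \emph{output} $P_3-P_1-P_2$ of the window vanishes identically.

Let the \emph{probe} $\xi^\alpha_{k,\kappa}\in X_\alpha$ be the point with $\lambda=1$ and all $\nu_j=\kappa\theta_k/n$. It has $t=0$. For $\alpha=(i,\pm)$, we have $F(\xi^\alpha_{k,\kappa})=\pm y_{k,\kappa}$, where the vector $y_{k,\kappa}$ does not depend on $\alpha$. Define
\[
\Psi:=\sum_{k,\kappa}y_{k,\kappa}\,(P_3-P_1-P_2)_{k,\kappa}\ +\ \text{the same sum for the second family}.
\]
Then (a) holds. Outside $N$, each window argument is at most a fixed negative multiple of $\|\xi\|$, and a bias changes it by $O(\|\beta\|)$. This proves (b).

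\emph{Step 4: errors at the probes.} At $\xi^\alpha_{k,\kappa}$, the signal $\omega^\alpha_{l,\kappa'}$ equals $2\theta_l-\theta_k$ if $\kappa'=\kappa$, and $2\theta_l-3\theta_k$ otherwise. It is thus positive if $l<k$ or $(l,\kappa')=(k,\kappa)$, and negative in all other cases. The windows of the second family are inactive there. It follows that every probe is regular.

Fix a bias $\beta$. At a probe in $X_\alpha$ where $\omega^\alpha_{k,\kappa}>0$, the errors of $\omega^\alpha_{k,\kappa}$ cancel from the output of window $(k,\kappa)$. By \eqref{eq:error}, this output has the error
\begin{equation}
\label{eq:E}
E^{i\pm}_{k,\kappa}:=\kappa\,\dot\sigma_k^{i\pm}+
\begin{cases}
\beta_{P_3}-\beta_{P_1}&\text{if }i=1,\\
\beta_{P_3}-\beta_{P_2}&\text{if }i=2,\\
\beta_{P_3}-\beta_{P_1}-\beta_{P_2}&\text{if }i=3.
\end{cases}
\end{equation}
In particular, for every $k$ and $i$,
\begin{equation}
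\label{eq:sum}
E^{i+}_{k,1}-E^{i-}_{k,1}+E^{i+}_{k,-1}-E^{i-}_{k,-1}=0.
\end{equation}

Suppose that some $E^\alpha_{k,\kappa}$ is nonzero, and take the least such $k$. By \eqref{eq:sum}, there are $\kappa$ and $\alpha=(i,\pm)$ with $\pm E^\alpha_{k,\kappa}<0$. By minimality of $k$, only the window $(k,\kappa)$ contributes to $\dot\Psi$ at the probe $\xi^\alpha_{k,\kappa}$. At that point,
\[
\dot\Psi=E^\alpha_{k,\kappa}\,y_{k,\kappa}=-|E^\alpha_{k,\kappa}|\,F.
\]
Errors are constant along rays, so $\xi^*:=|E^\alpha_{k,\kappa}|\,\xi^\alpha_{k,\kappa}$ satisfies (c). The same argument applies to the second family.

\emph{Step 5: the remaining biases are translations.} Suppose that all the numbers \eqref{eq:E} vanish in both families. We must show that $\beta$ is in the range of $W$.

For $g\in\mathcal S$, let $g^\pm$ be the linear form on $\R^{n+1}$ that agrees with $g$ on $X_{1\pm}$. Let $\Delta(g)$ be the error of $g$ on $X_{1+}$ minus its error on $X_{1-}$. By \eqref{eq:E} with $i=1$, we have $\Delta(\sigma^0_k)=0$ for all $k$. Also, $\Delta$ vanishes on the inputs. If $g^+=g^-$, then $g$ is a combination of inputs and the $\sigma^0_k$, so $\Delta(g)=0$. Therefore $\Delta$ factors through the linear map $g\mapsto g^+-g^-$, and there is $\tau\in\R^{n+1}$ with
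\[
\Delta(g)=(g^+-g^-)(\tau)\qquad\text{for all }g\in\mathcal S.
\]
By \eqref{eq:translate}, the bias $W\tau$ produces this same functional. So, under the bias $\beta-W\tau$, each gate in $\mathcal S$ has equal errors on $X_{1+}$ and $X_{1-}$. Each such gate is inactive on one of these zones, so all these errors are zero. Applying \eqref{eq:error} on the zone where the gate is active shows that its entry of $\beta-W\tau$ is zero.

Thus $\beta=W\tau$ on $\mathcal B$ and on the second family's selectors. By symmetry, $\beta=W\tau'$ on $\mathcal B$ and on the first family's selectors, for some $\tau'$. By \eqref{eq:translate}, all gates of $\mathcal B$ are then invariant under translation along $\tau-\tau'$. So each signal of $\mathcal B$ has a constant derivative in that direction. Lemma~\ref{lem:base}(c) forces $\tau=\tau'$.

Hence $\beta':=\beta-W\tau$ is supported on the window gates. The numbers \eqref{eq:E} vanish for the bias $W\tau$, by \eqref{eq:translate} and because window outputs vanish identically. So they vanish for $\beta'$ too. In each window this gives
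\[
\beta'_{P_3}=\beta'_{P_1}=\beta'_{P_2}=\beta'_{P_1}+\beta'_{P_2},
\]
and so $\beta'=0$.
\end{proof}

\subsection{The resulting form}

By Lemma~\ref{lem:base}(b) and Proposition~\ref{prop:psi}(a), the signals $\Phi_K:=F+K\Psi$ satisfy $\Phi_K(x,1)=f(x)$ for every $K$. So they define an abs-normal form of $f$.

\begin{proposition}
\label{prop:K}
Suppose that Assumption~\ref{ass:sheets} holds and $f$ is stably surjective. For all sufficiently large $K$, the function $\Phi_K(\cdot,t;\beta)$ is surjective for every $t$ and $\beta$.
\end{proposition}
\begin{proof}
By \eqref{eq:translate}, we may assume that $\beta$ is orthogonal to the range of $W$. Fix a target $y$. If $\beta=0$, then either $(y,t)=0$ and $x=0$ is a solution, or Lemma~\ref{lem:cover} applies with a small $\delta$. Otherwise, scale $(\beta,t,y)$ so that $\|\beta\|=1$.

Choose $\delta\ge C$ that bounds $\|F(\xi;\beta)-F(\xi)\|$ for all $\xi$ and all unit $\beta$. By Proposition~\ref{prop:psi}(b), Lemma~\ref{lem:cover} applies to $g=\Phi_K(\cdot,t;\beta)$. So $y$ is attained if $\|y\|+|t|\ge\Gamma\delta$. Note that $\Gamma\delta$ does not depend on $K$.

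Now suppose $\|y\|+|t|\le\Gamma\delta$. Fix a unit bias $\beta^*$ orthogonal to the range of $W$, and take the corresponding $\xi^*=(x^*,0)$ from Proposition~\ref{prop:psi}(c). On an open cone around $(\xi^*,0)$ that does not depend on $K$,
\[
\Phi_K(x,t;\beta)=Ax+ta+B_1\beta+KB_2\beta,
\]
where $A$ is nonsingular and $B_2\beta^*=-Ax^*$. The right-hand side equals $y$ when
\[
\frac xK=-A^{-1}B_2\beta+\frac1KA^{-1}(y-ta-B_1\beta).
\]
For $\beta$ near $\beta^*$ and $K$ large, the point $(x,t,\beta)/K$ is close to $(\xi^*,0)$, uniformly in $(y,t)$. It therefore lies in the cone, and $x$ is a solution. The unit biases orthogonal to the range of $W$ form a compact set, so one lower bound on $K$ serves for all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:Q}(b), it suffices to find a form in which every $f_{b,c}$ is surjective. If $f^\infty$ has nonzero degree, then any form will do, since $f_{b,c}-f^\infty$ is bounded.

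Otherwise, Lemma~\ref{lem:four} gives two linearly independent vectors with at least four sheets over each. After a linear change of the target coordinates, they are $e_1+e_2$ and $-e_1+e_2$. The bi-Lipschitz homeomorphism $\psi(y):=y-|y_1|e_2$ sends them to $\pm e_1$, and is linear near each. So $\psi\circ f$ is stably surjective and satisfies Assumption~\ref{ass:sheets}. Take the form of $\psi\circ f$ given by Proposition~\ref{prop:K}, and append $\psi^{-1}(y)=y+|y_1|e_2$. This last step remains a homeomorphism when a constant is added inside its absolute value.
\end{proof}

For instance, the finite-to-one function at the end of Example~\ref{ex:run} has a Q-form, although the form given by its defining formula fails the test.

\section{Recognizing Q-matrices}
\label{sec:hard}

The matrix $\check S$ is unit lower triangular up to a correction of rank at most $n$. The following theorem uses $n=2$.

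\begin{theorem}
\label{thm:hard}
Deciding whether a rational matrix is a Q-matrix is $\Pi_2^p$-complete. It remains so for $R_0$-matrices that are given as the sum of a unit lower triangular matrix and a matrix of rank at most two.
\end{theorem}
\begin{proof}
Recall that $S\in\R^{s\times s}$ is a Q-matrix exactly when the cones generated by its \emph{complementary matrices} cover $\R^s$; the $j$th column of such a matrix is that of $I$ or that of $-S$~\cite{CPS}. Since the cones are closed, singular complementary matrices may be ignored. Let $\mathcal R$ be the list of all rows of the adjugates of complementary matrices. It includes the rows of $I$.

\emph{Membership.} If $S$ is not a Q-matrix, then some open chamber of the arrangement with normals in $\mathcal R$ is uncovered. A sum of $s$ independent extreme rays of its closure gives an uncovered $q$ of polynomial encoding length. So $S$ is a Q-matrix if and only if every $q$ of that length has a feasible complementary basis. This is a $\Pi_2^p$ statement.

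\emph{Encoding a formula.} Given a formula $\varphi$ in conjunctive normal form, with two blocks of $m$ Boolean variables, it is $\Pi_2^p$-complete to decide whether every assignment to the first block extends to a satisfying assignment~\cite{Stockmeyer}. We use the standard tent-map encoding
\[
\pi_1(u):=u,\qquad\pi_{k+1}(u):=2|\pi_k(u)|-1.
\]
The grid $\Lambda:=2^{1-m}\mathbb Z$ cuts $(-1,1)$ into $2^m$ open intervals, on which $(\pi_1,\dots,\pi_m)$ takes all $2^m$ sign patterns. Moreover, $|\pi_k(u)|\ge\operatorname{dist}(u,\Lambda)$ for all $u\in\R$ and $k\le m$.

Obtain $T(u,v)$ from $\varphi$ by replacing the variables of the two blocks with $\pi_k(u)$ and $\pi_k(v)$, and replacing $\neg,\vee,\wedge$ with $-,\max,\min$. Define
\[
h:=\Bigl(\min\bigl(1,\ 3-|u|,\ 2-|v|,\ 2^{m+1}\max(T(u,v),\,T(u+2^{-m},v))\bigr)\Bigr)_+,
\]
and consider the function $f_h$ of Example~\ref{ex:run}.

Suppose that some assignment has no satisfying extension. Choose $\bar u$ so that both $\bar u$ and $\bar u+2^{-m}$ lie in its interval. Then $h(\bar u,\cdot)\equiv0$, and $f_h$ is not surjective.

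Suppose instead that every assignment extends. For any $u\in[-2,2]$, one of $u$ and $u+2^{-m}$ is at distance at least $2^{-m-1}$ from $\Lambda$. Let $v$ be the midpoint of the interval of a satisfying extension of that point's sign pattern. Then $h(u,v)=1$, so $f_h$ is stably surjective.

\emph{The matrix.} In both cases, $f_h$ satisfies Assumption~\ref{ass:sheets}, with sheets and cones that do not depend on $\varphi$. Construct $\Phi_K$, and negate the components of $z$ that are negative at one fixed probe. Then $\tilde J$ is the matrix $A_\alpha$ of that probe's sheet. So $\tilde J$ is nonsingular and independent of $K$, and $\check S(K)$ is affine in $K$. By Lemma~\ref{lem:Q}(a), $\check S(K)$ is an $R_0$-matrix. In the first case it is never a Q-matrix. In the second, Proposition~\ref{prop:K} makes it a Q-matrix for all large $K$.

\emph{Size of the construction.} Lemma~\ref{lem:base} uses a bounded number of gates per original gate, and its successive multiples of $\chi$ grow by at most an exponential factor per gate. Proposition~\ref{prop:psi} adds a bounded number of selectors and linearly many windows. The signals $\sigma_k$ are found by linear algebra, and $\gamma$ is found from Lipschitz bounds and the nonzero arguments at the six points.

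Principle (M) is used in a bounded number of rounds. In each, it suffices to check the inequality on the extreme rays of a subdivision into pointed cones on which all relevant signals are linear. These rays solve linear systems of polynomial encoding length. Hence $M$ may be taken to be $2$ raised to a fixed polynomial in the current input size. The coefficients of $\check S(K)$ are therefore computable in polynomial time.

Finally, we choose $K$. The sign patterns that the rows in $\mathcal R$ take on $\R^s$ are determined by the signs of the $s\times s$ determinants formed from these rows, since a chirotope determines its oriented matroid~\cite[Section~3.5]{OM}. Together with the signs of the determinants of the complementary matrices, they decide the Q-property. For $\check S(K)$, all these determinants are polynomials in $K$ whose degrees and coefficient lengths are polynomially bounded. By Cauchy's root bound, their signs are constant for $K\ge2^{P}$, where $P$ is a fixed polynomial in the input size. Thus $\check S(2^P)$ is a Q-matrix if and only if every assignment extends.
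\end{proof}

Rank two cannot be lowered, unless the polynomial hierarchy collapses.

\begin{proposition}
Given rational vectors $p,r$ and a rational unit lower triangular matrix $T$, one can decide in polynomial time whether $T-pr^{\mathsf T}$ is a Q-matrix.
\end{proposition}
\begin{proof}
The matrix $L:=(T-I)(T+I)^{-1}$ is strictly lower triangular and has $\tilde L=T$. Choose $Z,Y,J$ so that $\tilde Z=p$, $\tilde Y=r^{\mathsf T}$ and $\tilde J=1$. This gives a form with $n=1$ and $\check S=T-pr^{\mathsf T}$. A univariate $\PA$ function is surjective if and only if $f^\infty(1)f^\infty(-1)<0$. By Lemma~\ref{lem:Q}(a), these two evaluations decide the question.
\end{proof}

\section{A boundary example}
\label{sec:boundary}

Stable surjectivity is not necessary for a Q-form to exist.

\begin{example}
Let $z_\pm$ be the projection of $x_2$ onto the interval $[-(\pm x_1)_+,(\pm x_1)_+]$, and consider
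\[
f(x):=\bigl(|x_1|-|x_2|,\ |z_+|-|z_-|\bigr).
\]
This function is finite-to-one, has degree zero, and has two sheets over a generic point. By Lemma~\ref{lem:four}, it is not stably surjective.

Evaluate $z_+$ and $z_-$ by any forms, and change all constants arbitrarily. Up to a translation of the target, the result is $(|x_1+c_1|-|x_2+c_2|,\ |z'_+|-|z'_-|)$, where each $z'_\pm-z_\pm$ is bounded.

If $y_1\le0$, then the level set of the first component at $y_1$ contains a curve with ends in the directions $(\pm1,1)$. The second component takes all real values on this curve. If $y_1>0$, then the level set contains a curve with ends in the directions $(1,\pm1)$. Along it, $z'_+$ changes sign and the second component tends to $+\infty$, so all $y_2\ge0$ are attained. The opposite curve similarly attains all $y_2\le0$. By Lemma~\ref{lem:Q}(b), $f$ has a Q-form.
\end{example}

\section{Conclusion}

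With the abs-normal form left free, the Q-matrix test of~\cite{ZK} can certify every finite-to-one, stably surjective $\PA$ function, whatever its degree. Carrying out the test is $\Pi_2^p$-complete, already for systems in two variables.

We have not determined whether every surjective $\PA$ function has a Q-form. Our construction uses stability to confine the damage caused by a bias to bounded targets, and it uses finiteness of the fibers to find spare sheets. Removing either hypothesis seems to require a further mechanism, perhaps like the one in Section~\ref{sec:boundary}.

\begin{thebibliography}{99}\small

\bibitem{AganagicCottle} M. Aganagi\'c and R. W. Cottle, \emph{A note on Q-matrices}, Math. Program., 16 (1979).

\bibitem{OM} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, \emph{Oriented Matroids}, 2nd ed., Cambridge University Press, 1999.

\bibitem{CPS} R. W. Cottle, J.-S. Pang, and R. E. Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.

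\bibitem{Coxson} G. E. Coxson, \emph{The P-matrix problem is co-NP-complete}, Math. Program., 64 (1994).

\bibitem{DeLoeraMorris} J. A. De Loera and W. D. Morris, Jr., \emph{Q-matrix recognition via secondary and universal polytopes}, Math. Program., 85 (1999).

\bibitem{FGS} V. Froese, M. Grillo, and M. Skutella, \emph{Complexity of injectivity and verification of ReLU neural networks}, in Conference on Learning Theory, 2025.

\bibitem{GBRS} A. Griewank, J.-U. Bernt, M. Radons, and T. Streubel, \emph{Solving piecewise linear systems in abs-normal form}, Linear Algebra Appl., 471 (2015); arXiv:1701.00753.

\bibitem{HoweStone} R. Howe and R. Stone, \emph{Linear complementarity and the degree of mappings}, in Homotopy Methods and Global Convergence, Plenum, 1983.

\bibitem{HW} W. Hurewicz and H. Wallman, \emph{Dimension Theory}, Princeton University Press, 1941.

\bibitem{KellyWatson} L. M. Kelly and L. T. Watson, \emph{Q-matrices and spherical geometry}, Linear Algebra Appl., 25 (1979).

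\bibitem{Morris} W. D. Morris, Jr., \emph{Counterexamples to Q-matrix conjectures}, Linear Algebra Appl., 111 (1988).

\bibitem{NaimanStone} D. Q. Naiman and R. E. Stone, \emph{A homological characterization of Q-matrices}, Math. Oper. Res., 23 (1998).

\bibitem{Radons} M. Radons, \emph{Generalized Perron roots and solvability of the absolute value equation}, arXiv:1912.08157 (later versions with J. Tonelli-Cueto).

\bibitem{Stockmeyer} L. J. Stockmeyer, \emph{The polynomial-time hierarchy}, Theoret. Comput. Sci., 3 (1976).

\bibitem{Surj} \emph{The complexity of ReLU network surjectivity}, preprint, arXiv:2612.24241, 2026.

\bibitem{ZK} Y. Zhang and K. A. Khan, \emph{New complementarity formulations for root-finding and optimization of piecewise-affine functions in abs-normal form}, arXiv:2501.18503, 2025.

\end{thebibliography}

\end{document}
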